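\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Set-Chasing Proof of the Landmark Tradeoff\\ for Metrical Task Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Li, and He studied online algorithms for metrical task systems that are
told the optimal remaining cost at only $m$ fixed landmarks. On a finite line
with sparse landmarks, they proved that the minimax excess over $T$ rounds is
$\Theta(Tr_m)$, where $r_m$ is the best covering radius of $m$ points. We give
a simpler proof. Our hard instance consists only of requests to visit a set.
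From a landmark, it is always optimal to wait and then walk to one fixed state,
so the landmark values carry no information about the input. The lower bound
therefore needs no designed value functions, backward induction, or Bellman
gaps. It holds for a wider range of $m$ and with a better constant, and it
extends to every connected unweighted graph with $r_m\ge14$.
\end{abstract}

\section{Introduction}

In a metrical task system (MTS), an online algorithm moves through a metric
space and pays both for its movement and for serving each task at its chosen
state \citep{bls}. If it knew the optimal remaining cost from every state, a
greedy rule would be optimal. \citet{ctt} analyze this rule when the remaining
costs are predicted.

\citet{llh} restrict the predictions to $m$ \emph{landmarks} and determine the
resulting loss. With exact landmark values, a greedy policy pays at most
$2(T-1)r_m$ more than the offline optimum. On a line with $n\ge16m+1$ states,
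every randomized algorithm can be forced to pay
$\frac1{32}\lfloor T/4\rfloor r_m$ more, even if it sees all landmark values
for all rounds at the outset.

The difficulty lies in the lower bound. A value depends on the whole future,
so a choice hidden in a late round could leak through any earlier entry of the
table. To prevent this, \citet{llh} design two Lipschitz value profiles and
build service costs that realize them. They then compute the values by a
four-stage backward induction and charge the algorithm through its Bellman
gaps. We know of no other proof, which prompts the following question:
\begin{center}
\itshape Is there a hard instance whose landmark values can be read off directly?
\end{center}

\paragraph{Our contributions.}
\begin{itemize}
\item \textbf{A simpler lower bound.} We give such an instance, made of three
set requests repeated many times. The analysis compares round trips of length
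$2h$ and $4h$, and observes that waiting at a landmark is optimal. It yields
excess $\frac1{16}\lfloor (T-1)/3\rfloor r_m$ whenever $n\ge8m$
(Theorem~\ref{thm:lower}), which implies the original bound.
\item \textbf{Extension to graphs.} The same instance gives minimax excess
$\Theta(Tr_m)$ on every connected unweighted graph with $r_m\ge14$
(Corollary~\ref{cor:graphs}).
\end{itemize}
We also include the short proof of the upper bound, so both directions are
proved here without relying on any outside result.

\section{Problem Setup}

\paragraph{Metrical task systems.}
We use the model of \citet{llh}. A finite metric space $(M,d)$ of diameter $D$,
a start $s_0$, and a horizon $T$ are given. In round $t$, a task
$c_t:M\to\mathbb R_{\ge0}$ is revealed, and the algorithm picks $s_t\in M$ at
cost $d(s_{t-1},s_t)+c_t(s_t)$. Its \emph{excess} is $\ALG-\OPT$, its total
cost minus the offline minimum.

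\paragraph{Values.}
The value $w_t(x)$ is the least cost of a path that starts at $x$ and serves
$c_{t+1},\dots,c_T$. Thus $w_0(s_0)=\OPT$, $w_T=0$, and
\begin{equation}\label{eq:bellman}
 w_{t-1}(s)=\min_{x\in M}\{d(s,x)+c_t(x)+w_t(x)\}.
\end{equation}
Changing the start of a path affects only its first move, so
$|w_t(x)-w_t(x')|\le d(x,x')$.

\paragraph{Landmarks and predictions.}
Before seeing any input, the algorithm commits to a nonempty set
$L\subseteq M$ of at most $m$ landmarks, possibly at random. Put
\[
 r(L)=\max_{x\in M}\min_{\ell\in L}d(x,\ell),
 \qquad r_m=\min_{1\le|L|\le m}r(L).
\]
For the upper bound, the algorithm receives in each round $1\le t<T$ a vector
$v_t\in\mathbb R^L$, whose error is
\[
 \delta_t=\min_{\alpha\in\mathbb R}\max_{\ell\in L}|v_t(\ell)-w_t(\ell)-\alpha|.
\]
For the lower bound, it receives the \emph{entire exact table}
$(w_t(\ell):0\le t\le T,\ \ell\in L)$ as soon as it has chosen $L$. The
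adversary is oblivious: it knows the algorithm but not its random bits.

\section{The Upper Bound}

Let $\widehat w_t(x)=\min_{\ell\in L}\{v_t(\ell)+d(x,\ell)\}$ for $t<T$, and
let $\widehat w_T=0$. The \emph{value-greedy policy} takes $s_t$ to minimize
$d(s_{t-1},x)+c_t(x)+\widehat w_t(x)$ over $x\in M$. The next theorem and its
argument are due to \citet[Section~3 and Appendix~B.1]{llh}; we only condense
the presentation.

\begin{theorem}[Upper bound]\label{thm:upper}
For every $L$, every task sequence, and all predictions, the value-greedy
policy has
\[
 \ALG-\OPT\le2(T-1)r(L)+2\sum_{t=1}^{T-1}\delta_t.
\]
\end{theorem}

\begin{proof}
Adding a constant to $v_t$ changes no decision, so assume
$w_t\le v_t\le w_t+2\delta_t$ on $L$. Then for all $x\in M$ and $\ell\in L$,
\[
 w_t(x)\le v_t(\ell)+d(x,\ell)\le w_t(x)+2d(x,\ell)+2\delta_t.
\]
Minimizing over $\ell$ gives $w_t\le\widehat w_t\le w_t+\varepsilon_t$ with
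$\varepsilon_t=2r(L)+2\delta_t$. This also holds at $t=T$ with
$\varepsilon_T=0$. By the greedy choice and \eqref{eq:bellman},
\[
 d(s_{t-1},s_t)+c_t(s_t)+w_t(s_t)
 \le\min_x\{d(s_{t-1},x)+c_t(x)+\widehat w_t(x)\}
 \le w_{t-1}(s_{t-1})+\varepsilon_t.
\]
Summing over $t$ gives $\ALG\le w_0(s_0)+\sum_t\varepsilon_t$.
\end{proof}

\section{Lower Bounds by Set Chasing}

\begin{theorem}[Lower bound on the line]\label{thm:lower}
Let $M=\{0,\dots,n-1\}$ with $d(x,y)=|x-y|$, and suppose $n\ge8m$ and
$T\ge4$. Every randomized algorithm with at most $m$ fixed landmarks, even one
given the entire exact table, has an oblivious task sequence on which
\[
 \E[\ALG]-\OPT\ge\frac1{16}\left\lfloor\frac{T-1}3\right\rfloor r_m.
\]
\end{theorem}

Since $(T-1)/3\ge T/4$ for $T\ge4$, this implies the bound
$\frac1{32}\lfloor T/4\rfloor r_m$ that \citet[Section~4]{llh} prove for
$n-1\ge16m$. Theorem~\ref{thm:upper}, with an optimal $L$ and $\delta_t=0$,
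then shows that the minimax excess is $\Theta(Tr_m)$.

\paragraph{Proof idea.}
We push the algorithm off a center $z$, so that it must step left or right.
We then forbid one of the two positions at random and call the algorithm back
to $z$. A wrong guess doubles the length of the trip. States far from $z$
remain allowed until the call back. A path starting at a distant landmark can
therefore wait where it is, and its cost is the same for either random choice.

The next lemma carries this out, using only the distances involved.

\begin{lemma}[Guessing a side]\label{lem:guess}
Let $h>0$. Suppose $M$ contains $2m$ \emph{centers} at pairwise distance at
least $4h$, and each center $z$ has two \emph{candidates} $a,b\in M$ with
$d(z,a)=d(z,b)=h$ and $d(a,b)=2h$. Then every algorithm as in
Theorem~\ref{thm:lower} has expected excess at least $Nh/2$ on some oblivious
task sequence, where $N=\lfloor(T-1)/3\rfloor$.
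\end{lemma}

\begin{proof}
The open balls of radius $2h$ around the centers are disjoint, so $L$ meets at
most half of them. Hence some center $z$ satisfies
\[
 \Pr[L\subseteq F]\ge\tfrac12,
 \qquad\text{where }F=\{x\in M:d(x,z)\ge2h\}.
\]
Fix this $z$ and its candidates $a,b$. The choice depends only on the
distribution of $L$.

\medskip\noindent\emph{The instance.}
To \emph{request} a nonempty set $S$ is to issue the task that costs $0$ on
$S$ and $2D$ elsewhere. Replacing a state $s_t\notin S$ by a fixed member of
$S$ saves $2D$ and lengthens each adjacent move by at most $D$. An online
algorithm can make these replacements as it goes, while simulating its
original run. We may therefore assume that all paths, online and offline,
serve each request inside the requested set and pay only for movement.

Draw $y_1,\dots,y_N$ independently and uniformly from $\{a,b\}$. Request
$\{z\}$ in round $1$. Then, for $j=1,\dots,N$, issue the three-round gadget
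\begin{equation}\label{eq:gadget}
 F\cup\{a,b\},\qquad F\cup\{y_j\},\qquad\{z\}.
\end{equation}
Request $\{z\}$ in any remaining rounds.

\medskip\noindent\emph{A wrong guess costs $2h$.}
Each gadget forces a round trip from $z$. Call the state chosen in its first
round the \emph{guess} $x_j$. If $x_j=y_j$, the trip has length at least $2h$,
and $z\to y_j\to y_j\to z$ attains this. If $x_j\ne y_j$, the trip visits
either $F$ or both of $a$ and $b$, so its length is at least $4h$. Thus the
optimal cost of each gadget is $2h$, and
\begin{equation}\label{eq:mistakes}
 \ALG-\OPT\ge2h\cdot|\{j:x_j\ne y_j\}|.
\end{equation}

\medskip\noindent\emph{Values on $F$ reveal nothing.}
Let $\ell\in F$ and $0\le t<T$, and let $u$ be the first round after $t$ that
requests $\{z\}$. Every path starting at $\ell$ after round $t$ is at $z$ in
round $u$, and has paid at least $d(\ell,z)$ by then. Waiting at $\ell$ until
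round $u$ costs exactly this, because the requests in between contain $F$.
Therefore
\begin{equation}\label{eq:table}
 w_t(\ell)=d(\ell,z)+2h\cdot(\text{number of gadgets after round }u).
\end{equation}
Neither this quantity nor $w_T=0$ depends on $y_1,\dots,y_N$.

\medskip\noindent\emph{Averaging.}
Fix any outcome of the algorithm's random bits for which $L\subseteq F$.
By \eqref{eq:table}, the table is then fixed too, so $x_j$ is a function of
$y_1,\dots,y_{j-1}$. It differs from $y_j$ with probability at least $1/2$,
and \eqref{eq:mistakes} gives expected excess at least $Nh$. Such outcomes
have total probability at least $1/2$, and excess is never negative. The
overall expected excess is thus at least $Nh/2$, and some fixed choice of
$y_1,\dots,y_N$ achieves at least this average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $h=\lfloor n/(8m)\rfloor\ge1$. Apply Lemma~\ref{lem:guess} to the centers
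$z=(4i+1)h$ for $0\le i<2m$, whose candidates $z\pm h$ lie in $M$. Since
$n<8m(h+1)\le16mh$, the line splits into at most $m$ intervals of at most
$16h$ states. Their middle states show that $r_m\le8h$, so
$Nh/2\ge Nr_m/16$.
\end{proof}

\paragraph{Beyond the line.}
The configuration in Lemma~\ref{lem:guess} can also be found along shortest
paths in a graph.

\begin{corollary}[Graph metrics]\label{cor:graphs}
Let $M$ be the shortest-path metric of a finite connected unweighted graph
with $r_m\ge14$, and let $T\ge4$. With exact values at $m$ fixed landmarks,
the minimax expected excess lies between
\[
 \frac12\left\lfloor\frac{T-1}3\right\rfloor
 \left\lfloor\frac{r_m}{14}\right\rfloor
 \qquad\text{and}\qquad 2(T-1)r_m.
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, let
$h=\lfloor r_m/14\rfloor$. Every nonempty set of at most $m$ vertices has a
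vertex at distance at least $r_m$ from it. We can thus choose
$p_1,\dots,p_{m+1}$, one at a time, at pairwise distance at least
$r_m\ge14h$. For each $i\le m$, fix a shortest path from $p_i$ to $p_{m+1}$.
Take its vertices at distances $h$ and $5h$ from $p_i$ as centers, each with
the vertices $h$ steps before and after it as candidates. The two centers for
the same $i$ are $4h$ apart. Centers for different $i$ are at least
$14h-5h-5h=4h$ apart. Now apply Lemma~\ref{lem:guess}.
\end{proof}

\section{Related Work}

\paragraph{Landmark Predictions.}
The model and the $\Theta(Tr_m)$ theorem on the line belong to \citet{llh},
and our construction starts from theirs. We keep their $2m$ disjoint regions,
the center with two candidates, the fair hidden bit, and the use of finite
penalties to enforce a request. The first request in \eqref{eq:gadget} is
their decision task, up to the size of the penalty.

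The main change is how the bit is revealed. Their reveal task is
$f_\sigma(x)-d(x,s_0)$, where $f_\sigma$ is a constant plus two opposite tent
functions. Their Appendix~C must then verify that this task is nonnegative and
induces the profile $f_\sigma$, evaluate the Bellman image of that profile,
propagate four value formulas backward, and bound the Bellman gap of each type
of action. Revealing the bit by the request $F\cup\{y_j\}$ replaces these steps
with the path comparisons \eqref{eq:mistakes} and \eqref{eq:table}. We also
use one region throughout and return to its center, which merges their enter
and reset rounds. Our lower bound uses neither \eqref{eq:bellman} nor the
Lipschitz property of the values.

\paragraph{Set Chasing.}
Task systems made of set requests are the metrical service systems of
\citet{cl}; see \citet{ct} for their history. Forcing a searcher to guess a
direction is the familiar obstacle in the cow-path problem \citep{bcr}. What
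we add is the use of the waiting region $F$ in both rounds of the guess, which
keeps it hard when landmark values are known. The averaging step is the easy
direction of Yao's principle \citep{yao}. The points $p_i$ in
Corollary~\ref{cor:graphs} come from the farthest-first argument of
\citet{gonzalez}.

\paragraph{Greedy Policies from Approximate Values.}
\citet{ctt} study the value-greedy rule for MTS with predictions at all
states. The formula for $\widehat w_t$ is the Lipschitz extension of
\citet{mcshane}. Bounding the loss of a greedy policy by the error in its
value function is classical in dynamic programming; see \citet{sy}.

\section{Conclusion}

Three repeated set requests suffice to show that $m$ fixed landmarks cost
$\Theta(Tr_m)$ in excess, on lines with $n\ge8m$ and on connected unweighted
graphs with $r_m\ge14$. Like the original proof, ours needs the landmarks to
be chosen before the input is seen, and it gives no bound for adaptive
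queries. Some restriction on the metric and budget is also necessary:
\citet[Appendix~D]{llh} obtain excess independent of $T$ when $m=|M|-1$. We
have not optimized the constants $8$ and $14$.

\end{document}
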